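# A Short Proof of Global Linear and Quadratic Convergence of a One-step Smoothing Newton Method for P₀-LCP with a Nonsingular Accumulation Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Zhang and Zhang on their smoothing Newton method for the $P_0$-matrix linear complementarity problem. If the iterates have an accumulation point at which the generalized Jacobian is nonsingular, then they converge quadratically to a solution, and the smoothing parameter tends to zero globally Q-linearly. Strict complementarity is not assumed. The proof rests on a divergent series and on Euler's identity for homogeneous functions. It uses no semismooth analysis, error bound or weak univalence. We also show by a $2\times2$ example that a nonempty bounded solution set does not guarantee an accumulation point, contrary to an auxiliary theorem of the original paper.

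**Key words:** $P_0$-matrix linear complementarity problem, smoothing Newton method, Euler's identity, global linear convergence, quadratic convergence

## 1. Introduction

Let $q\in R^n$, and let $M\in R^{n\times n}$ be a $P_0$-matrix, that is, a matrix with no negative principal minor. The $P_0$-matrix linear complementarity problem ($P_0$-LCP) asks for $x,y\in R^n$ with

$$x\geqslant0,\quad y\geqslant0,\quad x^Ty=0,\quad y=Mx+q. \tag{1.1}$$

Smoothing methods replace (1.1) by equations that are smooth while a parameter $\mu$ is positive, and take Newton steps as $\mu$ is driven to zero.

The smoothing function used here is due to Chen and Harker [1], Kanzow [6] and Smale [11]. Qi, Sun and Zhou [9] treated $\mu$ as one of the unknowns of a system $H(z)=0$. Their global analysis keeps $\mu$ above a function of the residual, and their local analysis uses the semismooth Newton theory of Qi and Sun [8] and Qi [7]. Sun [12] and Huang, Qi and Sun [5] gave variants whose iterates are bounded when the solution set is nonempty and bounded. Zhang and Zhang [14] proposed the method studied below, and Zhang and Gao [13] gave a related method for nonlinear problems.

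The main result of [14] is its Theorem 4.1. It asserts global linear and local quadratic convergence when the solution set is nonempty and bounded and the iterates have an accumulation point at which the generalized Jacobian is nonsingular. The global part of its proof uses a coercivity claim, two limiting line-search arguments, and the theory of weakly univalent maps [4, 10]. The local part follows the standard route of [7–9], through strong semismoothness and the error bound $\|z-z^*\|=O(\|H(z)\|)$. We know of no later simplification.

We prove all the conclusions of that theorem, without using the assumption on the solution set, from two observations.

(a) A step that multiplies $\mu$ by $1-t$ multiplies the residual by at most $1-\beta t$, where $\beta$ is the line-search constant. So $\mu$ cannot tend to zero unless the residual does, and no limiting line-search argument is needed at $\mu=0$.

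(b) Near a nonsingular solution, Euler's identity shows that a full Newton step lands within $O(\mu^2)$ of the solution. Now $\mu$ is a coordinate of both the residual and the error. Hence this one estimate gives acceptance of the full step, convergence of the whole sequence, and the quadratic rate.

Both observations have antecedents. The divergent-series criterion behind (a) appears in the analysis of inexact Newton methods by Eisenstat and Walker [2]. Observation (b) is a smoothed counterpart of the finite termination of nonsmooth Newton methods for the LCP; see Fischer and Kanzow [3]. No result of these papers is needed below.

Section 2 recalls the method and shows that it is well defined. Sections 3 and 4 carry out (a) and (b). Section 5, which is not needed for the proof, shows that the boundedness assertion of [14, Theorem 3.3] is false. Section 6 concludes.

Throughout, $M$ is a $P_0$-matrix, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $(u,v,w)$ denotes a stacked column vector. We write $z=(x,y,\mu)\in R^{2n+1}$ and $\Omega=\{z:\mu>0\}$. The generalized Jacobian $\partial H(z)$ is the convex hull of all limits of $H'(z^j)$, where $z^j\to z$ through points of differentiability.

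## 2. The Smoothing Newton Method for P₀-LCP

Define

$$\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu^2},\qquad
H(z)=\begin{pmatrix}Mx+q-y\\ (\phi(x_i,y_i,\mu))_{i=1}^n\\ \mu\end{pmatrix}.$$

The map $H$ is Lipschitz continuous. Since $\phi(a,b,0)=2\min\{a,b\}$, we have $H(z)=0$ exactly when $\mu=0$ and $(x,y)$ solves (1.1).

On $\Omega$, put $d_i=x_i-y_i$ and $r_i=\sqrt{d_i^2+4\mu^2}$. There $H$ has the continuous and bounded Jacobian

$$H'(z)=\begin{pmatrix}M&-I&0\\ D_1&D_2&v\\ 0&0&1\end{pmatrix},$$

where $D_1=\mathrm{diag}(1-d_i/r_i)$, $D_2=\mathrm{diag}(1+d_i/r_i)$ and $v_i=-4\mu/r_i$. The facts in this section are standard (compare [1, 9, 14]), and we prove them for completeness.

**LEMMA 2.1.** *For $z\in\Omega$, the matrix $H'(z)$ is nonsingular and*

$$H(z)=H'(z)z+(q,0,0). \tag{2.1}$$

*Proof.* A null vector of $H'(z)$ has the form $(u,Mu,0)$ with $(D+M)u=0$, where $D=D_2^{-1}D_1$ is a positive diagonal matrix. Expansion in principal minors, with the empty minor equal to $1$, gives

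$$\det(D+M)=\sum_{S\subseteq\{1,\dots,n\}}\det M_{SS}\prod_{i\notin S}D_{ii}\geqslant\det D>0.$$

Hence $u=0$. Equation (2.1) is Euler's identity for the map $H(z)-(q,0,0)$, which is positively homogeneous of degree one. □

**Algorithm 2.1** (Zhang and Zhang [14]).

*Step 0.* Fix $\beta,\delta,\sigma\in(0,1)$, $\mu_0>0$ and $x^0\in R^n$. Put $z^0=(x^0,Mx^0+q,\mu_0)$ and $k=0$.

*Step 1.* Put $h_k=\|H(z^k)\|$ and $\sigma_k=\min\{\sigma,\mu_k\}$. Stop if $h_k=0$.

*Step 2.* Find $\Delta z^k$ from

$$H(z^k)+H'(z^k)\Delta z^k=(0,0,\sigma_k\mu_k). \tag{2.2}$$

*Step 3.* Take as $\lambda_k$ the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\|H(z^k+\lambda\Delta z^k)\|\leqslant[1-\beta(1-\sigma_k)\lambda]\,h_k. \tag{2.3}$$

*Step 4.* Put $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.

**THEOREM 2.2.** *Algorithm 2.1 generates an infinite sequence in $\Omega$. The numbers $t_k=(1-\sigma_k)\lambda_k$ lie in $(0,1)$ and satisfy*

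$$\mu_{k+1}=(1-t_k)\mu_k,\qquad h_{k+1}\leqslant(1-\beta t_k)h_k. \tag{2.4}$$

*Moreover, each point of $\Omega$ has a neighborhood on which the step length chosen in Step 3 is bounded away from zero.*

*Proof.* Regard $z^k$ as an arbitrary point of $\Omega$. Then $h_k\geqslant\mu_k>0$. By Lemma 2.1, $\Delta z^k$ exists and depends continuously on $z^k$. By (2.2), as $\lambda\downarrow0$,

$$\|H(z^k+\lambda\Delta z^k)\|\leqslant(1-\lambda)h_k+\lambda\sigma_k\mu_k+o(\lambda)\leqslant[1-(1-\sigma_k)\lambda]h_k+o(\lambda).$$

Since $\beta<1$, inequality (2.3) holds strictly for some $\lambda=\delta^m$. By continuity, the same $\delta^m$ passes the test at all nearby points, so the step length there is at least $\delta^m$.

The last row of (2.2) reads $\Delta\mu_k=-(1-\sigma_k)\mu_k$. Together with (2.3), this gives (2.4), and in particular $z^{k+1}\in\Omega$. □

## 3. Global Convergence

**THEOREM 3.1.** *If the sequence $\{z^k\}$ generated by Algorithm 2.1 has an accumulation point $z^*=(x^*,y^*,\mu_*)$, then $h_k\to0$. Consequently $\mu_*=0$ and $(x^*,y^*)$ solves (1.1).*

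*Proof.* By (2.4), $\mu_k$ decreases to

$$\mu_*=\mu_0\prod_{k\geqslant0}(1-t_k).$$

If $\mu_*>0$, then Theorem 2.2 applies at $z^*$, so $t_k\geqslant(1-\sigma)\lambda_k$ is bounded away from zero along a subsequence. The product then vanishes, a contradiction. Thus $\mu_*=0$. As $0<t_k<1$, this forces $\sum_k t_k=\infty$, and (2.4) gives

$$h_k\leqslant h_0\exp\Big(-\beta\sum_{j<k}t_j\Big)\to0.$$

By continuity, $H(z^*)=0$. □

## 4. Global Linear and Local Quadratic Convergence

The following theorem contains [14, Theorem 4.1]. It omits the hypothesis on the solution set, and adds the estimate (4.1) and the rates for $h_k$.

**THEOREM 4.1.** *Let $z^*$ be an accumulation point of the sequence $\{z^k\}$ generated by Algorithm 2.1, and suppose that every $V\in\partial H(z^*)$ is nonsingular. Then $H(z^*)=0$, and the following hold.*

*(i) $z^k\to z^*$, and $\lambda_k=1$ for all large $k$.*

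*(ii) There is a constant $C$ such that, for all large $k$,*

$$\mu_{k+1}=\mu_k^2,\qquad \max\{\|z^{k+1}-z^*\|,\ h_{k+1}\}\leqslant C\mu_k^2. \tag{4.1}$$

*In particular, $\mu_k\to0$, $z^k\to z^*$ and $h_k\to0$ Q-quadratically.*

*(iii) There is $c\in(0,1)$ such that $\mu_{k+1}\leqslant c\mu_k$ and $h_{k+1}\leqslant ch_k$ for all $k\geqslant0$.*

*Proof.* By Theorem 3.1, $z^*=(x^*,y^*,0)$, where $(x^*,y^*)$ solves (1.1). Thus $\mu_k$ is the last coordinate of both $H(z^k)$ and $z^k-z^*$, so

$$\mu_k\leqslant h_k,\qquad\mu_k\leqslant\|z^k-z^*\|. \tag{4.2}$$

The inverses $H'(z)^{-1}$ are bounded for $z\in\Omega$ near $z^*$. Otherwise, since $H'$ is bounded, some sequence $H'(z^j)$ with $z^j\to z^*$ would converge to a singular matrix, and this matrix would belong to $\partial H(z^*)$.

By (2.1), the Newton equation (2.2) says that $H'(z^k)(z^k+\Delta z^k)=(-q,0,\sigma_k\mu_k)$. Subtracting $H'(z^k)z^*$ and using $Mx^*-y^*=-q$, we obtain the identity

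$$H'(z^k)(z^k+\Delta z^k-z^*)=(0,\ -D_1x^*-D_2y^*,\ \sigma_k\mu_k), \tag{4.3}$$

where $D_1$ and $D_2$ are evaluated at $z^k$.

The right side of (4.3) is $O(\mu_k^2)$, uniformly for $z^k$ near $z^*$. Indeed, $\sigma_k\mu_k\leqslant\mu_k^2$. If $x_i^*=0$, then $(D_1x^*)_i=0$. If $x_i^*>0$, then $y_i^*=0$, so $r_i\geqslant d_i\geqslant x_i^*/2$ near $z^*$, and

$$0\leqslant(D_1x^*)_i=\frac{4\mu_k^2\,x_i^*}{r_i(r_i+d_i)}\leqslant\frac{8\mu_k^2}{x_i^*}.$$

Exchanging $x$ and $y$ gives the corresponding bound for $D_2y^*$.

Since the inverses are bounded and $H$ is Lipschitz with $H(z^*)=0$, there are therefore $C,\rho>0$ such that $\|z^k-z^*\|\leqslant\rho$ implies

$$\max\{\|z^k+\Delta z^k-z^*\|,\ \|H(z^k+\Delta z^k)\|\}\leqslant C\mu_k^2\leqslant(1-\beta)\mu_k. \tag{4.4}$$

For the last inequality we have used $\mu_k\leqslant\rho$ and decreased $\rho$ so that $C\rho\leqslant1-\beta$.

For such an iterate, (4.2) and (4.4) show that $\lambda=1$ satisfies (2.3), and then that $\|z^{k+1}-z^*\|\leqslant(1-\beta)\|z^k-z^*\|$. Some iterate lies within $\rho$ of the accumulation point $z^*$, so induction proves (i).

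For large $k$ we have $\lambda_k=1$ and $\sigma_k=\mu_k$. Hence (2.4) and (4.4) give (4.1), and (4.2) turns (4.1) into the quadratic rates. This proves (ii).

Finally, the ratios $\mu_{k+1}/\mu_k$ and $h_{k+1}/h_k$ are all less than one by (2.4), and they tend to zero by (ii). Their supremum $c$ is therefore less than one, which proves (iii). □

**REMARK.** An accumulation point always exists if $M$ is also an $R_0$-matrix, that is, if $\min\{u,Mu\}=0$ only for $u=0$. Indeed, the first block of (2.2) preserves $y^k=Mx^k+q$. Since $h_k\leqslant h_0$ and $|\phi(a,b,\mu)-2\min\{a,b\}|\leqslant2\mu$, the vectors $\min\{x^k,Mx^k+q\}$ are bounded. If $\|x^k\|\to\infty$ along a subsequence, then an accumulation point of $x^k/\|x^k\|$ along that subsequence would be a unit vector $u$ with $\min\{u,Mu\}=0$.

## 5. An Example with Unbounded Iterates

Theorem 4.1, here as in [14], takes an accumulation point as a hypothesis. Lemma 3.2 of [14] asserts that $\mu_k\to0$ always, and Theorem 3.3 there asserts that the iterates are bounded whenever the solution set is nonempty and bounded. Both assertions fail, even for the values $\sigma=\mu_0=10^{-4}$ used in the experiments of [14].

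Consider the $P_0$-LCP with

$$M=\begin{pmatrix}0&\gamma\\0&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\1\end{pmatrix},\qquad\gamma>0. \tag{5.1}$$

Here $y_2=1$ forces $x_2=0$, and then $y_1=1$ forces $x_1=0$. So the solution is unique and strictly complementary. The map $H$ is smooth near its zero, and its Jacobian at that zero is nonsingular, because $D_1=2I$ and $D_2=0$.

**PROPOSITION 5.1.** *Let $\beta,\delta\in(0,1)$, $0<\sigma\leqslant1/4$ and $0<\mu_0\leqslant1$. For all sufficiently large $\gamma$, Algorithm 2.1 applied to (5.1) with $x^0=0$ satisfies $\inf_k\mu_k>0$ and $\|z^k\|\to\infty$.*

*Proof.* Write $s_k=x_2^k$. The first block of (2.2) gives $y^k=(\gamma s_k+1,\,1)$ and $\Delta y_2^k=0$. The row belonging to $\phi(x_2,y_2,\mu)$ then gives $\Delta x_2^k=-g(s_k,\mu_k)$, where

$$g(s,\mu)=\frac{r(s+1-r)+4(1-\min\{\sigma,\mu\})\mu^2}{r+1-s},\qquad r=\sqrt{(s-1)^2+4\mu^2}.$$

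The function $g$ is continuous for $\mu>0$ and does not depend on $\gamma$. With $r_0=\sqrt{1+4\mu_0^2}\in(1,3)$, we have

$$g(0,\mu_0)=(r_0-1)\Big(\frac1{r_0+1}-\sigma_0\Big)>0.$$

Choose $\varepsilon\in(0,\mu_0)$ so that $g\geqslant\varepsilon$ on $Q=[-\varepsilon,0]\times[\mu_0-\varepsilon,\mu_0]$, and let $\gamma\geqslant3/\varepsilon^2$.

Since $h_0^2=2(r_0-1)^2+\mu_0^2\leqslant9$, for every $k$ we have

$$-3\leqslant-h_k\leqslant\phi(x_1^k,y_1^k,\mu_k)\leqslant2y_1^k=2\gamma s_k+2.$$

Hence $-s_k\leqslant\varepsilon^2$.

We show by induction that $(s_k,\mu_k)\in Q$. This is clear for $k=0$. If it holds for all $j<k$, then for these $j$,

$$s_j-s_{j+1}\geqslant\varepsilon\lambda_j\geqslant\varepsilon t_j\mu_j=\varepsilon(\mu_j-\mu_{j+1}).$$

Summing gives $0\leqslant\varepsilon(\mu_0-\mu_k)\leqslant-s_k\leqslant\varepsilon^2$. As $\varepsilon<1$, it follows that $(s_k,\mu_k)\in Q$.

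Thus $h_k\geqslant\mu_k\geqslant\mu_0-\varepsilon>0$ for all $k$. By Theorem 3.1 the sequence has no accumulation point, so $\|z^k\|\to\infty$. □

The step that fails in [14] is the claim, in the proof of its Lemma 3.2, that $\|H\|$ is coercive when $\mu$ stays in a compact subinterval of $(0,\infty)$. That claim is made by analogy with the regularized map of [12]. For (5.1) and fixed $\mu$, however, $H$ stays bounded along $x=(\tau,0)$, $y=(1,1)$ as $\tau\to\infty$.

## 6. Conclusions

Given an accumulation point with nonsingular generalized Jacobian, the convergence theorem of Zhang and Zhang follows from the recurrences (2.4) and the identity (4.3). The recurrences show that the accumulation point is a solution. The identity bounds the next error by a multiple of $\mu_k^2$, which sharpens the usual quadratic estimate and makes an error bound unnecessary. An accumulation point exists when the $P_0$-matrix is also $R_0$, but otherwise it may fail to exist even when the solution is unique.

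## References

1. Chen, B. and Harker, P. T. (1993), A non-interior-point continuation method for linear complementarity problems, *SIAM Journal on Matrix Analysis and Applications* 14, 1168–1190.
2. Eisenstat, S. C. and Walker, H. F. (1994), Globally convergent inexact Newton methods, *SIAM Journal on Optimization* 4, 393–422.
3. Fischer, A. and Kanzow, C. (1996), On finite termination of an iterative method for linear complementarity problems, *Mathematical Programming* 74, 279–292.
4. Gowda, M. S. and Sznajder, R. (1999), Weak univalence and connectedness of inverse images of continuous functions, *Mathematics of Operations Research* 24, 255–261.
5. Huang, Z. H., Qi, L. and Sun, D. (2004), Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, *Mathematical Programming* 99, 423–441.
6. Kanzow, C. (1996), Some noninterior continuation methods for linear complementarity problems, *SIAM Journal on Matrix Analysis and Applications* 17, 851–868.
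7. Qi, L. (1993), Convergence analysis of some algorithms for solving nonsmooth equations, *Mathematics of Operations Research* 18, 227–244.
8. Qi, L. and Sun, J. (1993), A nonsmooth version of Newton's method, *Mathematical Programming* 58, 353–367.
9. Qi, L., Sun, D. and Zhou, G. (2000), A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Mathematical Programming* 87, 1–35.
10. Ravindran, G. and Gowda, M. S. (2001), Regularization of $P_0$-functions in box variational inequality problems, *SIAM Journal on Optimization* 11, 748–760.
11. Smale, S. (1987), Algorithms for solving equations, in Gleason, A. M. (ed.), *Proceedings of the International Congress of Mathematicians*, American Mathematical Society, Providence, RI, pp. 172–195.
12. Sun, D. (1999), A regularization Newton method for solving nonlinear complementarity problems, *Applied Mathematics and Optimization* 40, 315–339.
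13. Zhang, L. and Gao, Z. (2002), Superlinear/quadratic one-step smoothing Newton method for $P_0$-NCP without strict complementarity, *Mathematical Methods of Operations Research* 56, doi:10.1007/s001860200221.
14. Zhang, L. and Zhang, X. (2003), Global linear and quadratic one-step smoothing Newton method for $P_0$-LCP, *Journal of Global Optimization* 25, 363–376.
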